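# Functional Data Classification with Instance-Dependent Crowdsourced Labels: Exact Minimax Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Most guarantees for learning from crowdsourced labels require that annotators' mistakes do not depend on the image. We let the confusion probabilities vary arbitrarily from image to image, assuming only that a randomly drawn annotator is correct with probability at least $(1+\gamma)/2$. We determine the minimax rate for the ground truth class probabilities, up to logarithmic factors, whenever the number of annotators per image has a log-concave tail. The exponent solves an extremal problem for subharmonic functions in the complex plane. Let $n^{-\theta}$ be the clean-label rate. If panel sizes are geometric with ratio $\lambda$, the exponent $\theta$ is attainable exactly when $\lambda\ge\sqrt{1-\gamma^2}$. Below this threshold the exponent is $(1/\theta+1/h-1)^{-1}$, where $h$ is the harmonic measure of an explicit planar curve. For panels of $R$ annotators with accuracy at least 90%, the minimax risk has exact order $n^{-\theta}+R^{-1}\{(1-\gamma)/(1+\gamma)\}^R$.

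*Key words and phrases:* Crowdsourcing, Functional data analysis, Harmonic measure, Instance-dependent noise, Minimax rate.

## 1. Introduction

Medical images are usually labeled by people who sometimes disagree. Their errors are not spread evenly: one radiograph is read correctly by everyone, while another divides the readers. What makes an image hard is seldom known, and it need not be a smooth function of the features that predict disease.

Wang, Yi and Cao (2026) treated images as random functions and estimated the ground truth label distribution with a deep network. Their risk bound is the sum of a clean-label rate $n^{-\theta}\log^3n$ and an annotator term that does not change with $n$. It assumes instance-independent noise, and they left instance-dependent noise as an open direction. In their chest X-ray data, the number of readers per image ranges from 1 to 21, with median 2.

In this paper, we find how accurately the ground truth label distribution can be learned when instance dependence is left unmodeled. The answer is governed by the tail of the number of readers. A few heavily read images can remove the effect of annotation noise on the rate. When such images are too rare, the rate slows by an amount that we determine.

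### 1.1. Related work

Tanno et al. (2019) and Ibrahim et al. (2023) studied instance-independent confusion matrices. Guo et al. (2023) modeled instance dependence using anchor points. Three conditionally independent labels can identify instance-dependent noise pointwise (Liu et al., 2023; Egami and Shin, 2026). We show that, without further regularity, this identification gives no uniform guarantee. Cheng et al. (2022) compared aggregated and unaggregated labels in parametric and semiparametric models.

Without covariates, our model is the mixture of unknown coins of Lee and Valiant (2021). They found, up to constants, the total number of flips needed when the analyst chooses the design, and they constructed a non-adaptive unbiased estimator. They did not determine the rate under a given design, where constants in the panel size become exponents of $n$. For binomial mixtures with a fixed number of trials, Vinayak et al. (2019) and Lee and Kennedy (2026) studied the mixing distribution. The preprint arXiv:2612.48663 treats threshold functionals in a model where the error decays polynomially in the number of trials. With a fixed panel and infinitely many images, our problem reduces to polynomial approximation of the sign function, solved by Eremenko and Yuditskii (2007).

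Several of our tools are borrowed. Correcting labels to remove bias follows Natarajan et al. (2013), and randomized truncation follows Rhee and Glynn (2015). The duality between linear estimators and lower bounds is in the tradition of Donoho and Liu (1991) and Polyanskiy and Wu (2019). Polyanskiy et al. (2017) evaluated a dual problem of this kind by complex analysis. Our selection rule is the median-of-means procedure of Lecué and Lerasle (2020).

### 1.2. Contributions

We make three contributions. First, we give one formula for the minimax rate under all log-concave annotation designs, including designs that change with $n$. Its attainability is proved by converting a subharmonic function into a rule for combining votes, through holomorphic extension in two complex variables. Second, for geometric panels we locate the threshold for the clean-label exponent and find the exponent below it. Third, for fixed panels we characterize the smallest panel that attains the clean-label exponent. It is always smaller, by a constant factor, than the panel needed by majority voting.

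Section 2 sets out the model, and Section 3 describes the estimator. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material, which follows the references.

## 2. Notation and framework

Let $X$ be a random function in $L^2([0,1]^d)$ with a fixed law, and let $Y\in[K]$, $K\ge2$, be its unobserved label. The target is $f(X)=(\mathbb P(Y=k\mid X))_{k\in[K]}$.

Each image carries an unobserved probability vector $q$, where $q_k$ is the chance that an annotator drawn from the pool reports class $k$. Given $(X,Y,q)$, the labels $\widetilde Y^{(1)},\widetilde Y^{(2)},\ldots$ are independent draws from $q$.

**Assumption 1.** *For a known $\gamma\in(0,1)$, $q_Y\ge(1+\gamma)/2$ almost surely.*

**Remark 1.** The law of $q$ given $(X,Y)$ is otherwise unrestricted. For example, $q$ may be column $Y$ of any measurable confusion matrix $A(X)$ with diagonal at least $(1+\gamma)/2$. It may also depend on unrecorded difficulty, which makes annotators dependent given $(X,Y)$. Only the pool average is constrained, so the pool may contain spammers.

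The number of labels $N\ge1$ is independent of all these variables. We call $T(r)=\mathbb P(N\ge r)$, $r=0,1,\ldots$, the *design*. It is *log-concave* if $T(r)^2\ge T(r-1)T(r+1)$ for all $r\ge1$. Fixed, uniform, geometric and shifted Poisson panel sizes are examples.

We observe $n\ge3$ independent copies of $(X,N,\widetilde Y^{(1)},\ldots,\widetilde Y^{(N)})$. For a class $\mathcal F$, the minimax Kullback–Leibler risk is
$$
\mathcal M_n(T)=\inf_{\widehat f}\ \sup\ \mathbb E\,\mathrm{KL}\{f(X),\widehat f(X)\}.
$$
Here $X$ is a new image, and the supremum is over all models with $f\in\mathcal F$ that satisfy Assumption 1.

We write $\|g\|^2=\mathbb E|g(X)|^2$, let $e_k$ be the $k$th unit vector, and put
$$
E=[-1,-\gamma]\cup[\gamma,1],\qquad \rho=\sqrt{1-\gamma^2},\qquad L=\log(1/\rho).
$$

## 3. Estimation with surrogate labels

### 3.1. Surrogate labels

Fix a class $k$ and put $u=2q_k-1$. Then $u\in E$, and $u>0$ exactly when $Y=k$. Let $V_r$ count the votes for $k$ among the first $r$ labels. Write $\mathbb E_u$ for expectation when each vote is for $k$ with probability $(1+u)/2$.

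A *surrogate* is a real statistic $\phi=\phi(N,V_N)$. For $m\ge1$, define
$$
\delta_T(m)^2=\inf_\phi\ \sup_{u\in E}\left\{(\mathbb E_u\phi-\operatorname{sgn}u)^2+m^{-1}\mathbb E_u\phi^2\right\}. \tag{3.1}
$$
This convex problem does not involve the images. The surrogate may take values far outside $[-1,1]$. Jensen's inequality and the choice $\phi=0$ give
$$
(1+m)^{-1}\le\delta_T(m)^2\le1. \tag{3.2}
$$

### 3.2. Fitting the classifier

Surrogates can be heavy-tailed, so we compare candidate classifiers by medians of block averages.

**Algorithm 1.** The inputs are $m\in[1,n]$ and a finite candidate family $\mathcal G$.

1. Choose $\phi$ attaining (3.1) within a factor of two. For image $i$ and class $k$, apply $\phi$ to the votes for $k$ and set $Z_{ik}=(1+\phi)/2$.
2. Let $J$ be the least odd integer with $J\ge8(\log|\mathcal G|+n/m)$. If $J>n$, return any candidate. Otherwise form $J$ disjoint blocks of $\lfloor n/J\rfloor$ images.
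3. Let $\operatorname{Med}(g,g')$ be the median over blocks of the average of $|Z_i-g(X_i)|^2-|Z_i-g'(X_i)|^2$.
4. Return $\widehat f\in\arg\min_{g\in\mathcal G}\max_{g'\in\mathcal G}\operatorname{Med}(g,g')$.

## 4. Theoretical properties

### 4.1. Function class and optimality of surrogate labels

**Assumption 2.** *There are positive constants $\alpha,c_0,C_0$ such that:*

*(a) Every $f\in\mathcal F$ has $f_k\ge c_0$ for all $k$. For each $\ell\ge1$ there is $\mathcal G_\ell\subset\mathcal F$ with $\log|\mathcal G_\ell|\le C_0\ell$ and $\sup_{f\in\mathcal F}\min_{g\in\mathcal G_\ell}\|f-g\|^2\le C_0\ell^{-\alpha}$.*

*(b) For each $0<\epsilon\le c_0$, the class contains functions $K^{-1}\mathbf 1+g_j(e_1-e_2)$, $j\in[M]$, with $\log M\ge c_0\epsilon^{-2/\alpha}$, $|g_j|\le\epsilon$, and $\|g_j-g_l\|\ge c_0\epsilon$ for $j\ne l$.*

**Remark 2.** These are the usual covering and packing conditions. Under them the clean-label rate is $n^{-\theta}$, where
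$$
\theta=\alpha/(1+\alpha).
$$
They hold with $\alpha=2\beta/p$ for $\beta$-Hölder classes on $p$ projection scores that are supported on a cube with density bounded above and below. They also hold for the composition classes of Schmidt-Hieber (2020), under the conditions of his Theorem 3.

Below, constants $c,C$ and those implicit in $\asymp$ depend only on $\gamma$, $K$ and the constants in Assumption 2. In Theorem 2 they may also depend on the design.

**Proposition 1.** *Under Assumptions 1 and 2, for every design $T$,*
$$
\mathcal M_n(T)\asymp\inf_{1\le m\le n}\left\{\delta_T(m)^2+(m/n)^\alpha\right\}.
$$
*Algorithm 1 attains this order with a near-minimizing $m$ and $\mathcal G=\mathcal G_{n/m}$. If the law of $X$ has no atoms, the same order holds in the submodel where $q$ is a function of $(X,Y)$.*

**Remark 3.** By the last statement, our lower bounds apply to conditionally independent annotators with a confusion matrix $A(X)$. No fixed number of annotators gives uniform consistency in that model, even when $f$ is identifiable.

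### 4.2. The minimax rate for log-concave designs

The main task is to evaluate $\delta_T$. For $s\in[0,1]$, let $\operatorname{Ent}(s)=-s\log s-(1-s)\log(1-s)$. With $\mathrm{kl}$ denoting Bernoulli divergence, put
$$
I(s)=\min_{u\in E}\mathrm{kl}\left(s,\tfrac{1+u}2\right),\qquad B(s)=2\operatorname{Ent}(s)+I(s).
$$
For complex $x,y,z$, with the convention $0^0=1$, define
$$
\Lambda(x,y)=\max_{0\le s\le1}e^{B(s)}|x|^{2s}|y|^{2(1-s)},\qquad
\Lambda(z)=\Lambda\left(\tfrac{1+z}2,\tfrac{1-z}2\right). \tag{4.1}
$$
This function depends only on $\gamma$. The design enters through
$$
W_T(z)=\sup_{r\ge0}\{r\log\Lambda(z)+\log T(r)\}\in[0,\infty].
$$
For $t\ge0$, call a subharmonic function $v$ on $\mathbb C$ *admissible* if
$$
v\le0\ \text{ on }E,\qquad v\le t+W_T\ \text{ on }\mathbb C.
$$
Let $H_T(t)$ be the supremum of $v(0)$ over admissible $v$.

**Theorem 1.** *For every log-concave design and every $t\ge0$,*
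$$
c(1+t)^{-7}e^{-\min\{t,H_T(t)\}}\le\delta_T(e^t)^2\le C(1+t)^{20}e^{-\min\{t,H_T(t)\}}. \tag{4.2}
$$
*Consequently, under Assumptions 1 and 2,*
$$
c(\log n)^{-7}\,\psi_n(T)\le\mathcal M_n(T)\le C(\log n)^{20}\,\psi_n(T),
$$
*where*
$$
\psi_n(T)=\inf_{0\le t\le\log n}\left\{e^{-t}+e^{-H_T(t)}+(e^t/n)^\alpha\right\}.
$$

**Remark 4.** One can read $e^t$ as the number of images per fitted parameter. The first and last terms of $\psi_n$ are the variance and approximation error that arise with clean labels. The middle term is the cost of annotation noise. The constants do not depend on $T$, so the design may vary with $n$.

### 4.3. Panels of random size

The geometric design has $T(r)=\lambda^{r-1}$ for $r\ge1$, where $0<\lambda<1$. For $\lambda<\rho$, the set
$$
D_\lambda=\{z\in\mathbb C:\Lambda(z)<1/\lambda\}
$$
is bounded and open, and it contains $[-1,1]$. Let $h$ be the harmonic measure of $\partial D_\lambda$ in $D_\lambda\setminus E$, seen from $0$. Equivalently, $h$ is the probability that planar Brownian motion started at $0$ leaves $D_\lambda$ before hitting $E$.

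**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\sum_r\{\rho^r/T(r)\}^{1/2}<\infty$, then $\mathcal M_n(T)\asymp n^{-\theta}$. This covers geometric designs with $\lambda>\rho$. For $\lambda=\rho$, the same rate holds up to logarithmic factors.*

*(b) For a geometric design with $\lambda<\rho$, we have $0<h<1$. Up to logarithmic factors, $\mathcal M_n(T)$ equals $n^{-\theta_\lambda}$, where*
$$
\frac1{\theta_\lambda}=\frac1\theta+\frac1h-1.
$$

*(c) If $N-1$ is Poisson with any fixed positive mean, then*
$$
\mathcal M_n(T)=\left(\frac{1-\gamma}{1+\gamma}\right)^{\{1+o(1)\}\log n/\log\log n}.
$$

**Remark 5.** The first statement of (a) is the easy one. It follows from randomly truncated majority votes, and it allows $\mathbb EN$ to be arbitrarily close to one. Part (b) shows that no estimator improves its threshold. By (c), a Poisson design gives no polynomial rate, however large its mean.

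Below the threshold, capping the construction in (a) at $R$ votes gives squared bias about $\rho^{2R}$ and variance about $(\rho/\lambda)^R$. This yields $2L/\{L+\log(1/\lambda)\}$ in place of $h$. The proof of (b) shows that $h$ is strictly larger.

### 4.4. Panels of fixed size

Write $H_1$ for $H_T$ when $N\equiv1$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $N\equiv R$.*

*(a) The function $H_1$ has a unique positive fixed point $c_\gamma$, and*
$$
\log\frac1{1-\gamma^2}<c_\gamma\le\log\frac{1+\gamma}{1-\gamma}.
$$
*If $R/\log n\to a\in(0,\infty)$, then $\mathcal M_n(T)=n^{-\theta(a)+o(1)}$, where*
$$
\theta(a)=\max_{0\le b\le1}\min\{b,\ aH_1(b/a),\ \alpha(1-b)\}.
$$
*Moreover, $\theta(a)=\theta$ if and only if $a\ge\theta/c_\gamma$.*

*(b) If $\gamma\ge4/5$, then uniformly in $n$ and $R$,*
$$
\mathcal M_n(T)\asymp n^{-\theta}+\frac1R\left(\frac{1-\gamma}{1+\gamma}\right)^R.
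$$

**Remark 6.** Treating the majority label as the truth leaves a worst-case squared bias of order $R^{-1}(1-\gamma^2)^R$. By (a), this practice needs a constant factor more annotators than necessary, for every $\gamma$. At 90% accuracy, (b) replaces $0.36^R$ by $9^{-R}$, so asymptotically fewer than half as many annotators suffice.

## 5. Discussion

Under unmodeled instance-dependent noise, the rate for learning the ground truth is set by the tail of the panel size. The mean panel size says little about it. Attaining the optimal rate requires no anchor points and no estimate of a confusion matrix.

The results have limits. The powers of $\log n$ in Theorem 1 are not optimized. The optimal surrogate uses $\gamma$, and Algorithm 1 searches a possibly large candidate family. For $K\ge3$, Assumption 1 asks the true class to receive a majority of the pool's votes, which is stronger than a plurality. We also take the panel size to be independent of the votes. The exact exponent under protocols that add readers after a disagreement is left open.

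# Supplementary Material

## S1. Preliminary results

We use standard facts about subharmonic functions and harmonic measure (Ransford, 1995), and the following results.

**Extension theorem** (the Ohsawa–Takegoshi theorem, in the form of Ohsawa, 1988). Let $\Psi$ be plurisubharmonic on $\mathbb C^j$, $j\in\{1,2\}$, and let $F$ be holomorphic on $\{z_j=0\}$. If the right side below is finite, then $F$ has an entire extension $\Phi$ with
$$
\int_{\mathbb C^j}|\Phi|^2e^{-\Psi}(1+|z_j|^2)^{-2}\le C\int_{\{z_j=0\}}|F|^2e^{-\Psi},
$$
where $C$ is absolute. For $j=1$, the last integral is the value at $0$.

**Sign approximation** (Eremenko and Yuditskii, 2007). The least uniform error $\mathcal E_R$ in approximating $\operatorname{sgn}$ on $E$ by a polynomial of degree at most $R\ge1$ satisfies
$$
\mathcal E_R^2\asymp R^{-1}\{(1-\gamma)/(1+\gamma)\}^R.
$$

**Polynomial inequalities.** A polynomial $G$ of degree at most $R$ on an interval of length $l$ satisfies Markov's inequality $\sup|G'|\le2R^2l^{-1}\sup|G|$ and Nikolskii's inequality $\sup|G|^2\le(R+1)^2l^{-1}\int|G|^2$.

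**Binomial bounds.** We have
$$
(r+1)^{-1}e^{r\operatorname{Ent}(k/r)}\le\binom rk\le e^{r\operatorname{Ent}(k/r)}. \tag{S1}
$$
Expressions such as $r\operatorname{Ent}(k/r)$ are read as zero when $r=0$.

**Lemma S1.**

*(i) $(|x|+|y|)^2\le\Lambda(x,y)\le(|x|+|y|)^2/\rho$. On $\mathbb C^2$, $\Lambda^{1/2}$ is Lipschitz and $\log\Lambda$ is plurisubharmonic.*

*(ii) $\Lambda(z)=\Lambda(-z)=\Lambda(\bar z)\ge\max\{1,|z|^2,|1-z^2|/\rho\}$. Also $\Lambda=1$ on $E$, $\Lambda\le1/\rho$ on $[-1,1]$, and $\Lambda(0)=1/\rho$.*

*(iii) If $1-\zeta^2=b(1-z^2)$ with $0\le b\le1$, then $\Lambda(\zeta)\le\Lambda(z)$. Each $z$ is joined to $1$ or $-1$ by a path of length at most $C(1+|z|)$ on which $\Lambda(\zeta)\le\Lambda(z)$ and $|\zeta|\le\max(1,|z|)$.*

*(iv) Every admissible $v$ satisfies $v\le H_T(t)$ on $[-\gamma,\gamma]$.*

*Proof.* (i) The function $I$ is Lipschitz, symmetric about $1/2$, and nonincreasing on $[1/2,1]$, with $0\le I\le I(1/2)=L$. Deleting $I$ from (4.1) gives $(|x|+|y|)^2$, attained at $s_0=|x|/(|x|+|y|)$. This proves the two bounds.

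The function $B$ is strictly concave, because $\operatorname{Ent}+I$ is a minimum of affine functions. For $xy\ne0$, the maximizer $s$ in (4.1) is therefore unique. It is interior, and the optimality condition shows that $s/(1-s)$ is within a constant factor of $|x|/|y|$. By the envelope theorem, the derivatives of $\Lambda^{1/2}$ in $|x|$ and $|y|$ are $s\Lambda^{1/2}/|x|$ and $(1-s)\Lambda^{1/2}/|y|$. Both are bounded. Since $I$ vanishes near $0$ and $1$, we have $\Lambda=(|x|+|y|)^2$ when $|x|/|y|$ is very small or very large. Thus the Lipschitz bound extends to $xy=0$. Finally, $\log\Lambda$ is an upper semicontinuous supremum of plurisubharmonic functions.

(ii) Use (i), the symmetry of $B$, and the choice $s=1/2$. For $u\in E$, note also that
$$
\log\Lambda(u)=\max_s\left\{I(s)-2\,\mathrm{kl}\left(s,\tfrac{1+u}2\right)\right\}\le0.
$$

(iii) We may assume $z^2\ne1$. Follow $\zeta$ along $1-\zeta^2=e^\tau(1-z^2)$. Except at the one possible point where $\zeta=0$, we have $d\zeta/d\tau=-(1-\zeta^2)/(2\zeta)$. The envelope theorem gives
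$$
\frac{d}{d\tau}\log\Lambda(\zeta)=1-(2s-1)\frac{\operatorname{Re}\zeta}{|\zeta|^2}.
$$
By symmetry take $\operatorname{Re}\zeta\ge0$, and put $x=(1+\zeta)/2$, $y=(1-\zeta)/2$. Then $s_0\ge1/2$, and $s\le s_0$ because $I$ is nonincreasing on $[1/2,1]$. Hence
$$
2s-1\le2s_0-1=\frac{\operatorname{Re}\zeta}{(|x|+|y|)^2}\le\operatorname{Re}\zeta,
$$
so the derivative is nonnegative.

For the path, let $b$ run from $0$ to $1$ along a continuous branch ending at $z$. On it $\zeta^2=1-b+bz^2$, and its length is at most $\frac12\int_0^{|1-z^2|}|1-\tau|^{-1/2}d\tau\le C(1+|z|)$.

(iv) The function $v^*(\omega)=\max\{v(z):1-z^2=\omega\}$ is subharmonic. Away from $\omega=1$ it is locally a maximum of two subharmonic functions, and at $\omega=1$ it inherits the submean inequality from $v$ at $0$.

For $|u|\le\gamma$, put $\tilde v(z)=v^*\{(1-u^2)(1-z^2)\}$. The set $E$ is the preimage of $[0,\rho^2]$ under $z\mapsto1-z^2$, so $\tilde v\le0$ on $E$. By (iii), $\tilde v\le t+W_T$. Therefore $v(u)\le\tilde v(0)\le H_T(t)$. ∎

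We also need twice the Green function of $\mathbb C\setminus E$ with pole at infinity:
$$
\Gamma(z)=\log\left|\xi+\sqrt{\xi^2-1}\right|\ge0,\qquad \xi=2(1-z^2)/\rho^2-1.
$$
It is continuous and subharmonic, harmonic off $E$, zero on $E$, and equal to $2\log|z|+O(1)$ at infinity. Near $E$ it is at most $C\operatorname{dist}(z,E)^{1/2}$. Since
$$
e^\Gamma\le|\xi-1|+|\xi+1|\le4|1-z^2|/\rho^2+2,
$$
direct evaluation and Lemma S1(ii) give
$$
\Gamma(0)=\log\frac{1+\gamma}{1-\gamma},\qquad e^{\Gamma}\le(4/\rho+2)\Lambda. \tag{S2}
$$
For subharmonic $v$, the maximum principle gives the Bernstein–Walsh bound
$$
v\le0\text{ on }E\ \text{ and }\ v\le2R\log^+|z|+O(1)\quad\Longrightarrow\quad v\le R\Gamma. \tag{S3}
$$

For an integer $R\ge1$, define on $\mathbb C^2$
$$
W^{R}(x,y)=\max_{0\le r\le R}\{r\log^+\Lambda(x,y)+\log T(r)\}.
$$
It is nonnegative, plurisubharmonic, and Lipschitz with constant $CR$. We write $W^R(z)$ for its value at $((1+z)/2,(1-z)/2)$.

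The next lemma turns a growth bound into a surrogate.

**Lemma S2.** *Let $T$ be log-concave, and let $\Phi$ be entire on $\mathbb C^2$ with $|\Phi|^2\le\sigma^2e^{W^R}$. There is a surrogate such that, for all $u\in E$,*
$$
\mathbb E_u\phi=\operatorname{Re}\Phi\left(\tfrac{1+u}2,\tfrac{1-u}2\right),\qquad \mathbb E_u\phi^2\le(R+1)^4\sigma^2.
$$

*Proof.* By Liouville's theorem, $\Phi=\sum c_{rk}x^ky^{r-k}$, summed over $0\le k\le r\le R$ with $T(r)>0$. We claim that
$$
|c_{rk}|^2\le\sigma^2T(r)e^{rB(k/r)}. \tag{S4}
$$
For $r=0$, evaluate at the origin.

For $0<k<r$, concavity of $B$ lets us choose $x,y>0$ so that $k/r$ is the maximizer in (4.1). Rescale $(x,y)$ so that $\Lambda(x,y)=T(r-1)/T(r)\ge1$. By log-concavity of $T$, the maximum defining $W^R$ is then attained at $r$. Thus
$$
e^{W^R(x,y)}=T(r)e^{rB(k/r)}x^{2k}y^{2(r-k)}.
$$
Cauchy's estimate on the torus with radii $x,y$ gives (S4). For $k=0$ or $k=r$, apply the same argument on a coordinate axis, using $B(0)=B(1)=0$.

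Now set
$$
\phi_0=\sum_{r=0}^{N\wedge R}\frac{\operatorname{Re}c_{r,V_r}}{T(r)\binom r{V_r}}.
$$
It has the required mean. For $u\in E$ and $x=1-y=(1+u)/2$, we have $x^ky^{r-k}\le e^{-r\{\operatorname{Ent}(k/r)+I(k/r)\}}$. By Cauchy–Schwarz, (S1) and (S4),
$$
\mathbb E_u\phi_0^2\le(R+1)\sum_{r,k}\frac{|c_{rk}|^2x^ky^{r-k}}{T(r)\binom rk}\le(R+1)^4\sigma^2.
$$
Take $\phi=\mathbb E(\phi_0\mid N,V_N)$, which does not depend on $u$ by sufficiency. ∎

For $t>0$, set
$$
R=\min\left(\lceil t/L\rceil,\ \inf\{r:T(r)\le e^{-t}\}\right). \tag{S5}
$$
Then $1\le R\le1+t/L$ and $T(R-1)>e^{-t}$. Define $H^R$ as $H_T(t)$, with $W^R$ in place of $W_T$. Clearly $H^R\le H_T(t)$.

**Lemma S3.** *Let $T$ be log-concave.*

*(i) If $T(R)\ge\rho^R$, then $H^R\ge t-2L$.*

*(ii) If $T(R)<\rho^R$, then $T(R)\le e^{-t}$ and $H^R=H_T(t)$.*

*Proof.* (i) By (S5), $R\ge t/L$. Log-concavity gives $T(r)\ge\rho^r$ for $r\le R$. Take $r=\lfloor t/(2L)\rfloor$ and $v=r\log(|1-z^2|/\rho^2)$. Then $v\le0$ on $E$, and
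$$
v\le r\log\Lambda+rL\le W^R+2rL\le W^R+t.
$$
Its value at $0$ is $2rL\ge t-2L$.

(ii) The first claim follows from (S5). If $T(R+1)=0$, then $W^R=W_T$ and we are done. Otherwise put
$$
a=\log\frac{T(R)}{T(R+1)},\qquad w=t+R\log\Lambda+\log T(R).
$$
Log-concavity gives $a\ge-R^{-1}\log T(R)>L$. It also gives $W_T=W^R$ on $\{\log\Lambda\le a\}$, and $t+W_T=w$ on $\{\log\Lambda=a\}$.

Given an admissible $v$ and $\eta>0$, let $\tilde v=\max(v-\eta,w)$ on $\{\log\Lambda\le a\}$ and $\tilde v=w$ elsewhere. By upper semicontinuity, $\tilde v=w$ near $\{\log\Lambda=a\}$, so $\tilde v$ is subharmonic. It is at most $t+W^R$ everywhere. It is at most zero on $E$, where $w=t+\log T(R)\le0$. Since $\log\Lambda(0)=L<a$, we have $\tilde v(0)\ge v(0)-\eta$. ∎

## S2. Proof of Proposition 1

Let $r_n$ denote the infimum in the proposition. For probability vectors, $\mathrm{KL}(f,g)\ge|f-g|^2/2$. If $g\in\mathcal F$, then also $\mathrm{KL}(f,g)\le|f-g|^2/c_0$. It therefore suffices to treat squared error.

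**Upper bound.** Fix $m$, and write $\delta=\delta_T(m)$. We have $J\le Cn/m$. If $J>n$, then $m\le C$, and the bound follows from (3.2). Suppose $J\le n$.

Put $\tilde f=\mathbb E(Z\mid X)$ and $d(g)=\|g-\tilde f\|$. Conditioning on $(X,Y,q)$ and using (3.2) gives
$$
\|\tilde f-f\|^2\le C\delta^2,\qquad 1+\mathbb E(|Z|^2\mid X)\le Cm\delta^2.
$$
The loss difference in Step 3 equals $\langle g'-g,2Z-g-g'\rangle$. It has mean $d(g)^2-d(g')^2$ and variance at most $Cm\delta^2\|g-g'\|^2$.

Let $g_*$ minimize $d$ over $\mathcal G$, so that $\|g-g_*\|\le2d(g)$. Each block has at least $cm$ images. By Chebyshev's inequality, a block average for $(g,g_*)$ is within $C_1\delta d(g)$ of its mean with probability at least $3/4$. Hoeffding's inequality and a union bound show that, with probability at least $1-|\mathcal G|e^{-J/8}\ge1-e^{-n/m}$,
$$
|\operatorname{Med}(g,g_*)-d(g)^2+d(g_*)^2|\le C_1\delta d(g)\qquad\text{for all }g\in\mathcal G.
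$$
On this event, antisymmetry gives $\max_g\operatorname{Med}(g_*,g)\le d(g_*)^2+C_1^2\delta^2/4$. The same bound holds for $\operatorname{Med}(\widehat f,g_*)$, by the definition of $\widehat f$. Hence $d(\widehat f)^2\le C\{d(g_*)^2+\delta^2\}$.

Off this event the loss is bounded, and $e^{-n/m}\le C(m/n)^\alpha$. Assumption 2(a) now yields
$$
\mathbb E\|\widehat f-f\|^2\le C\{\delta^2+(m/n)^\alpha\}.
$$

**A least favorable family.** For a signed measure $\mu$ on $E$, put $Q_\mu(r,k)=\int\mathbb P_u(N=r,V_N=k)\,d\mu(u)$. Consider
$$
\mathcal J(\phi;\mu,\nu)=\int(\operatorname{sgn}u-\mathbb E_u\phi)\,d\mu+m^{-1/2}\Big(\sum\phi^2Q_\nu\Big)^{1/2}.
$$
Here $\phi$ is finitely supported, $|\mu|(E)\le1$, and $\nu$ is a probability measure on $E$.

The functional is convex in $\phi$. It is concave and weak-* continuous in $(\mu,\nu)$, which ranges over a compact convex set. For each $\phi$, its maximum is at least $\delta_T(m)$. The minimax theorem of Fan (1953) therefore gives a pair with $\inf_\phi\mathcal J\ge\delta_T(m)$. By reflection symmetry and concavity, we may take $\mu$ odd and $\nu$ even.

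Taking $\phi=0$, and then taking arbitrarily large multiples of any $\phi$, gives
$$
\int\operatorname{sgn}\,d\mu\ge\delta_T(m),\qquad \sum Q_\mu^2/Q_\nu\le1/m.
$$
For $|s|\le1$, define the probability measure
$$
\nu_s=\frac{\nu+|\mu|+s\mu}{1+|\mu|(E)}.
$$
For some $\Delta\ge\delta_T(m)/2$, it satisfies
$$
\int\operatorname{sgn}\,d\nu_s=s\Delta,\qquad \chi^2(Q_{\nu_s}\|Q_{\nu_0})\le s^2/m. \tag{S6}
$$

**Lower bound.** Since $r_n\le2$, the number $m=\max\{1,n(r_n/2)^{1/\alpha}\}$ lies in $[1,n]$. The definition of $r_n$ and (3.2) give $\delta_T(m)^2\ge r_n/4$.

Take the functions $g_j$ of Assumption 2(b) with $\epsilon^2=c_1r_n$, where $c_1$ is a small constant. Then $s_j=Kg_j/\Delta$ satisfies $s_j^2\le16K^2c_1\le1$. Define model $j$, given $X$, as follows.

- With probability $2/K$, draw $u\sim\nu_{s_j(X)}$ and set $q=((1+u)/2,(1-u)/2,0,\ldots,0)$. Let $Y=1$ if $u>0$, and $Y=2$ otherwise.
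- For each $k\ge3$, with probability $1/K$, set $Y=k$ and $q=e_k$.

Assumption 1 holds, and $f=K^{-1}\mathbf 1+g_j(e_1-e_2)$. By sufficiency, convexity and (S6), the KL divergence of the sample law from that of the model with $s_j\equiv0$ is at most
$$
16K^2c_1n/m\le16K^2c_1(r_n/2)^{-1/\alpha}.
$$
On the other hand, $\log M\ge c_0(c_1r_n)^{-1/\alpha}$. For small $c_1$, Fano's inequality shows that any estimator has $\|\widehat f-f\|\ge c_0\epsilon/2$ with probability at least $1/2$ in one of these models. Thus $\mathcal M_n(T)\ge cr_n$.

**Confusion matrices determined by the image.** In model $j$, write $q=q^{(j)}(X,Y,U)$, with $U$ uniform and independent of $(X,Y)$. If the law of $X$ has no atoms, partition its range into cells of probability at most $1/(4n^2)$. Draw one independent uniform variable for each cell, and use it as $U$ throughout that cell.

Each realization is a model with the same $f$ in which $q$ is a function of $(X,Y)$. Averaged over realizations, the sample can be coupled to the original sample so that they agree unless two images share a cell. That event has probability at most $1/4$. Some realization therefore has error probability at least $1/4$. ∎

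## S3. Proof of Theorem 1

The statement about $\mathcal M_n$ follows from (4.2) and Proposition 1. For $t=0$, (4.2) follows from (3.2). Fix $t>0$, take $R$ from (S5), and put $m=e^t$ and $\Omega=t+W^R$.

### Lower bound in (4.2)

By (3.2), $\delta_T(m)^2\ge e^{-t}/2$. This settles case (i) of Lemma S3. In case (ii), it remains to show that $\delta_T(m)^2\ge cR^{-7}e^{-H_T(t)}$.

Let $\phi$ have objective value $d^2$ in (3.1). As $H_T(t)\ge0$, we may assume $d\le1/4$. With $x=(1+z)/2$ and $y=(1-z)/2$, define the polynomial
$$
F(z)=\sum_{r\le R}\mathbb P(N=r)\sum_{k=0}^r\phi(r,k)\binom rk x^ky^{r-k}.
$$
By Cauchy–Schwarz, $|F(u)-\mathbb E_u\phi|\le\{T(R)md^2\}^{1/2}\le d$ on $E$. Hence $|F-\operatorname{sgn}|\le2d$ there. Markov's inequality on each interval of $E$ gives
$$
|F'|\le CR^2d\quad\text{on }E.
$$

Next use $\mathbb E_u\phi^2\le md^2$ at the point $u$ attaining $I(k/r)$. By (S1),
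$$
\mathbb P(N=r)\phi(r,k)^2\le(r+1)md^2e^{rI(k/r)}.
$$
Each term of $F(z)$ therefore has squared modulus at most $(R+1)md^2T(r)\Lambda(z)^r$. Summing gives $|F|^2\le(R+1)^5d^2e^\Omega$. Since $\Omega$ is $CR$-Lipschitz, Cauchy's estimate on discs of radius $1/R$ gives
$$
|F'|^2\le CR^7d^2e^\Omega\quad\text{on }\mathbb C.
$$

Thus $v=\log\{|F'|^2/(CR^7d^2)\}$ is admissible for a suitable $C$. Since $F(\gamma)-F(-\gamma)\ge1$, we have $F'\ge1/2$ somewhere in $[-\gamma,\gamma]$. Lemma S1(iv) gives $H_T(t)\ge-\log(4CR^7d^2)$, as required.

### Upper bound in (4.2)

The constraints defining $H^R$ are preserved when $v$ is multiplied by a number in $[0,1]$. By Lemma S3, we can therefore choose a subharmonic $v$ with $v\le0$ on $E$, $v\le\Omega$ on $\mathbb C$, and
$$
0\le v(0)\le t,\qquad v(0)\ge\min\{t,H_T(t)\}-2L-1.
$$
By (S3), $v\le R\Gamma$. If $R\le10$, then $v(0)\le C$, and (3.2) proves the bound.

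Suppose $R\ge11$, and put
$$
\kappa=9/(R-1),\qquad a=(1-\kappa)v(0)\ge v(0)-10\Gamma(0).
$$
It suffices to construct a surrogate with objective value at most $CR^{20}e^{-a}$. The factor $1-\kappa$ leaves room for polynomial losses. Indeed, $T(R-1)>e^{-t}$ implies $\Omega\ge(R-1)\log^+\Lambda$, so
$$
(1+|x|^2+|y|^2)^9\le Ce^{\kappa\Omega(x,y)}\quad\text{on }\mathbb C^2. \tag{S7}
$$

*Step 1: a polynomial that is small on $E$.* Apply the extension theorem with $j=1$ and $\Psi=(1-\kappa)v/2$. It gives an entire $G$ with $G(0)=1$ and
$$
\int|G|^2e^{-\Psi}(1+|z|^2)^{-2}\le Ce^{-a/2}.
$$
Within distance $R^{-2}$ of $E$, we have $v\le R\Gamma\le C$. The submean inequality on discs of radius $R^{-2}$ yields
$$
|G|^2\le CR^4e^{-a/2}\quad\text{on }E,
$$
$$
|G(z)|^2\le CR^4(1+|z|^2)^2e^{\{(1-\kappa)\Omega(z)-a\}/2}\quad\text{on }\mathbb C.
$$
In particular, $G$ is a polynomial of degree at most $R/2+2\le R$.

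*Step 2: an approximation to the sign function.* Define
$$
P(z)=G(z)\overline{G(\bar z)}+G(-z)\overline{G(-\bar z)},\qquad
F(z)=\frac{\int_0^zP}{\int_0^\gamma P}.
$$
By the symmetries of $E$ and $\Omega$, $|P|$ obeys the same two bounds as $|G|^2$. Nikolskii's inequality gives
$$
\int_0^\gamma P=\int_{-\gamma}^\gamma|G|^2\ge cR^{-2}.
$$
The polynomial $F$ is real and odd, with $F(\gamma)=1$. Hence
$$
|F-\operatorname{sgn}|\le CR^6e^{-a/2}\quad\text{on }E. \tag{S8}
$$
Integrate $F'$ from $\pm1$ along the path of Lemma S1(iii), on which $\Omega$ is at most $\Omega(z)$. The initial value is absorbed because $(1-\kappa)\Omega\ge a\ge0$. We obtain
$$
|F(z)|^2\le CR^{12}(1+|z|^2)^5e^{(1-\kappa)\Omega(z)-a}. \tag{S9}
$$

*Step 3: extension to two variables.* Use coordinates $z_1=x-y$ and $z_2=x+y-1$, and regard $F$ as a function on $\{z_2=0\}$. Apply the extension theorem with $j=2$ and
$$
\Psi=(1-\kappa)\Omega(x,y)+7\log(1+|z_1|^2).
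$$
By (S9), the integral over $\{z_2=0\}$ is at most $CR^{12}e^{-a}$. Let $\Phi$ be the resulting extension. The submean inequality on balls of radius $1/R$, followed by (S7), gives
$$
|\Phi|^2\le CR^{16}(1+|x|^2+|y|^2)^9e^{(1-\kappa)\Omega-a}\le CR^{16}e^{t-a}e^{W^R}.
$$

*Step 4: the surrogate.* Lemma S2 gives $\phi$ with $\mathbb E_u\phi=F(u)$ and $\mathbb E_u\phi^2\le CR^{20}me^{-a}$ on $E$. Together with (S8), this bounds (3.1) by $CR^{20}e^{-a}$. ∎

## S4. Proof of Theorem 2

(a) Put $S_r=\operatorname{sgn}(2V_r-r)$, with $\operatorname{sgn}0=0$. Chernoff's bound gives $\mathbb P_u(S_r\ne\operatorname{sgn}u)\le\rho^r$ on $E$. Take
$$
\phi_0=\sum_{r\ge1}\mathbb I(N\ge r)\frac{S_r-S_{r-1}}{T(r)}.
$$
The $r$th term has second moment at most $8\rho^{r-1}/T(r)$. The series therefore converges in $L^2$, uniformly in $u\in E$, and its mean is $\lim_r\mathbb E_uS_r=\operatorname{sgn}u$. Conditioning on $(N,V_N)$ and using (3.2) gives $\delta_T(m)^2\asymp1/m$. Now apply Proposition 1.

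For $\lambda=\rho$, Lemma S3(i) gives $H_T(t)\ge t-2L$, and Theorem 1 applies.

(b) Write $D=D_\lambda$. By Lemma S1, $D$ is bounded and contains a neighborhood of $[-1,1]$. Brownian motion from $0$ has positive probability of hitting $E$ before leaving that neighborhood. It also has positive probability of leaving $D$ while staying in $\{|\operatorname{Re}z|<\gamma/2\}$. Hence $0<h<1$.

We claim that
$$
ht\le H_T(t)\le h\{t+\log(1/\lambda)\}. \tag{S10}
$$
Here $W_T=\log\Lambda$ on $\{\Lambda\le1/\lambda\}$ and $W_T=\infty$ elsewhere. The upper bound is the two-constants theorem on $D\setminus E$.

For the lower bound, let $\omega(z)$ be the harmonic measure of $\partial D$ in $D\setminus E$, extended by zero on $E$. Every point of an interval is regular for the Dirichlet problem. Thus $\omega$ is continuous and subharmonic on $D$, with $0\le\omega\le1$.

Choose $b\ge t/\log(1/\lambda)$, and put $w=t+b\log(\lambda\Lambda)$. For $\eta>0$, let $v=\max(t\omega-\eta,w)$ on $D$ and $v=w$ elsewhere. Since $w=t$ on $\partial D$, we have $v=w$ near $\partial D$, so $v$ is subharmonic. It is at most zero on $E$ and at most $t$ wherever $W_T$ is finite. Hence it is admissible, and $v(0)\ge ht-\eta$. This proves (S10).

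It follows that $\psi_n(T)\asymp n^{-h\alpha/(h+\alpha)}$. Since $1/\alpha=1/\theta-1$, this is the stated exponent.

For Remark 5, consider $\log(|1-z^2|/\rho^2)$. It is at most $L+\log(1/\lambda)$ on $\partial D$, and it is negative on $E\setminus\{\pm\gamma\}$. Its value $2L$ at the origin is at most its boundary average under harmonic measure. Thus $2L<h\{L+\log(1/\lambda)\}$.

(c) The design is log-concave, and $-\log T(r)\sim r\log r$. At $t=\log n$, the integer in (S5) is $R_n\sim\log n/\log\log n$, and Lemma S3(ii) applies for large $n$. By (S3) and monotonicity in $t$, we have $H_T(t)\le R_n\Gamma(0)$ for all $t\le\log n$.

Conversely, fix $0<\eta<1/2$, and take $t=(1-\eta)\log n$ and $r=\lfloor(1-2\eta)R_n\rfloor$. For large $n$,
$$
r\log(4/\rho+2)\le t+\log T(r).
$$
By (S2), $r\Gamma$ is admissible, so $H_T(t)\ge r\Gamma(0)$. The other two terms of $\psi_n$ are polynomially small at this $t$. Letting $\eta\downarrow0$ gives $\log\psi_n(T)\sim-R_n\Gamma(0)$. The logarithmic factors in Theorem 1 are $e^{o(R_n)}$. ∎

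## S5. Proof of Theorem 3

(a) Here $W_T=R\log\Lambda$, so $H_T(t)=RH_1(t/R)$. The function $H_1$ is nondecreasing, and convex combinations of admissible functions show that it is concave. The choice $v=\log\Lambda$ and (S3) give $L\le H_1\le\Gamma(0)$. Therefore $H_1(\tau)/\tau$ decreases continuously and strictly from $\infty$ to $0$. There is a unique positive fixed point $c_\gamma\le\Gamma(0)$, and $H_1(\tau)\ge\tau$ exactly when $\tau\le c_\gamma$.

The choice $v=\log(|1-z^2|/\rho^2)$ gives $H_1(L)\ge2L$. By (S2), $H_1(\tau)=\Gamma(0)>2L$ for large $\tau$. Concavity then gives $H_1(2L)>2L$, so $c_\gamma>2L=\log\{1/(1-\gamma^2)\}$.

Substituting $t=b\log n$ in Theorem 1 gives the formula for $\theta(a)$. Finally, $\min\{b,\alpha(1-b)\}\le\theta$, with equality only at $b=\theta$. Thus $\theta(a)=\theta$ exactly when $H_1(\theta/a)\ge\theta/a$, that is, when $a\ge\theta/c_\gamma$.

(b) The mean of any surrogate is a polynomial of degree at most $R$. Hence $\delta_T(m)^2\ge\max\{\mathcal E_R^2,1/(2m)\}$. By Proposition 1 and the sign approximation result, it suffices to find a surrogate with bias $O(\mathcal E_R)$ and bounded second moment. After discarding one label if necessary, we may take $R$ odd.

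Let $F$ be the best approximation of degree at most $R$. For $\gamma\ge4/5$,
$$
\vartheta=(4/\rho+2)\frac{1-\gamma}{1+\gamma}=\frac{4\rho+2\rho^2}{(1+\gamma)^2}\le\frac{3.12}{3.24}<1.
$$
Markov's inequality, (S3) and (S2) give
$$
|F'|^2\le CR^4\mathcal E_R^2e^{(R-1)\Gamma}\le CR^4\vartheta^R\Lambda^{R-1}.
$$
The mean $F_0(u)=\mathbb E_uS_R$ of the majority vote satisfies
$$
F_0'(z)=R\,2^{1-R}\binom{R-1}{(R-1)/2}(1-z^2)^{(R-1)/2},
$$
so $|F_0'|^2\le R^2(\rho\Lambda)^{R-1}$. Also $|F-F_0|\le\mathcal E_R$ at $\pm1$.

Put $\vartheta_1=\max(\vartheta,\rho)<1$. Integrating along the paths of Lemma S1(iii), and using $(1+|z|)^2\le4\Lambda(z)$, gives
$$
|F-F_0|^2\le CR^4\vartheta_1^R\Lambda^R\quad\text{on }\mathbb C.
$$
By homogeneity, the polynomial
$$
\Phi(x,y)=(x+y)^R(F-F_0)\left(\frac{x-y}{x+y}\right)
$$
satisfies $|\Phi|^2\le CR^4\vartheta_1^R\Lambda(x,y)^R$ on $\mathbb C^2$. Lemma S2 gives a surrogate with mean $F-F_0$ and second moment at most $CR^8\vartheta_1^R\le C$. Adding it to $S_R$ gives a surrogate with mean $F$ and bounded second moment. ∎
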